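# The Maximum Number of Stable States of a Large Generalized Hopfield Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized Hopfield network (GHN) of $n$ neurons can store about $2n$ random patterns. We determine how far this number can be raised when the patterns may be chosen freely. For all sufficiently large $n$, a GHN with arbitrary zero-diagonal weights and arbitrary thresholds has at most $\binom{n}{\lfloor n/2\rfloor}$ stable states. Equality holds exactly when the stable states form a middle layer of the cube, up to sign changes of coordinates. The result holds for every Boolean network without self-connections in which each neuron is monotone in each input. It proves, for all sufficiently large $n$, Holzman's conjecture on the number of strict local minima of a quadratic function on the cube. We also show that every large GHN within a factor $1-1/(6n)$ of the maximum is purely inhibitory up to sign changes, and that the order $1/n$ is optimal.

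**Key words.** associative memory, Hopfield network, Holzman's conjecture, memory capacity, Sperner's theorem, unate Boolean network

## 1. Introduction

The Hopfield network [1] keeps its memories as stable states, and the generalized Hopfield network (GHN) [2] drops the requirement that its weights be symmetric. Wu, Ma and Cheng [3] studied the probability $P(m,n)$ that $m$ random patterns can be made stable in a GHN of $n$ neurons. They gave $2(n-1)$ as the asymptotic capacity, in line with the results of Cover [4] and Gardner [5]. This concerns typical sample sets. It leaves open how many patterns can be stored at all, that is, where $P(m,n)$ becomes zero, and whether asymmetry raises that limit.

A network in which all neurons inhibit each other equally stores $\binom{n}{\lfloor n/2\rfloor}$ patterns. Gadouleau, Richard and Riis [6] showed, by Sperner's theorem [7], that no purely inhibitory Boolean network stores more. Purely excitatory networks are treated in [6, 8]. For general signs, the upper bounds in [6] depend on positive cycles, and they give only $2^{n-1}$ for a fully connected network with symmetric signs. Even for symmetric weights, the question contains an old conjecture of Holzman, recorded in [9]: for even $n$, a quadratic function on $\{-1,1\}^n$ has at most $\binom{n}{n/2}$ strict local minima. It is listed there beside the Gotsman–Linial conjecture, whose asymptotic form was recently proved [10]. We know of no earlier proof of Holzman's exact bound for large $n$.

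In this paper we prove the exact bound for all sufficiently large $n$, without assuming symmetry, and we find all cases of equality. We start from a second moment computation used by Diakonikolas et al. [11] to bound average sensitivity. By itself it gives the bound only up to a factor $1+O(n^{-1/2})$. The main work is to recover the signs of the connections from near equality, and then to show that each excitatory connection loses more stable states than it gains. The results are stated in Section 2. Section 3 establishes the sign structure through a series of lemmas, Section 4 completes the proofs, and Section 5 concludes.

## 2. The Main Theorem

A GHN consists of a real $n\times n$ matrix $\mathbf W=(w_{ij})$ with zero diagonal and a threshold vector $\theta$. A state $x\in Q=\{-1,1\}^n$ is *stable* if

$$x_i=\mathrm{Sgn}\Big(\sum_{j}w_{ij}x_j-\theta_i\Big),\qquad i=1,\dots,n,\tag{1}$$

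where $\mathrm{Sgn}(t)$ equals $1$ for $t\ge0$ and $-1$ for $t<0$. Throughout, we write

$$N=\binom{n}{\lfloor n/2\rfloor}.$$

DEFINITION 1 (see [3]). A subset of $Q$ is *storable* if all its elements are stable in one GHN with $\theta=0$. For $m\le 2^n$, $P(m,n)$ is the proportion of storable sets among the $m$-element subsets of $Q$.

Our proofs use only the monotonicity of (1). For $h:Q\to\mathbb R$, let $\partial_jh=\frac12(h|_{x_j=1}-h|_{x_j=-1})$.

DEFINITION 2. A *unate network* is a list of functions $g_1,\dots,g_n:Q\to\{-1,1\}$ such that $g_i$ does not depend on $x_i$, and such that there are signs $s_{ij}\in\{-1,1\}$, $i\ne j$, with $s_{ij}\partial_jg_i\ge0$ everywhere. Any such array $(s_{ij})$ is a *sign matrix* of the network. The set of stable states is

$$F=\{x\in Q: g_i(x)=x_i\text{ for all }i\}.$$

Every GHN is a unate network, and any signs with $s_{ij}w_{ij}\ge 0$ form a sign matrix for it. For $\sigma\in Q$, we call

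$$\Lambda_\sigma=\{x\in Q:\sigma\cdot x=c\},\qquad c\in\{0,1\},\quad c\equiv n \pmod 2,$$

a *middle layer*. It has $N$ elements.

THEOREM 1. *For all sufficiently large $n$, every unate network of $n$ neurons, and in particular every GHN, has at most $N$ stable states. If it has exactly $N$, they form a middle layer. Every middle layer is the set of stable states of a GHN with symmetric weights and suitable thresholds.*

Theorem 1 follows from a description of the networks that come close to the bound.

THEOREM 2. *Fix $K\ge0$ and let $n$ be sufficiently large in terms of $K$. Suppose that a unate network with sign matrix $(s_{ij})$ has at least $(1-K/n)N$ stable states. Then there are $\sigma\in Q$ and a set $Z$ of at most $2\lfloor5K\rfloor$ neurons such that $\sigma_i\sigma_js_{ij}=-1$ for all distinct $i,j\notin Z$.*

COROLLARY 1. *The following hold for all sufficiently large $n$.*

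(i) *$P(m,n)>0$ if and only if $m\le N$. The number of storable sets of size $N$ is $2^{n-1}$ for even $n$ and $1$ for odd $n$.*

(ii) *A polynomial of degree at most two has at most $N$ strict local minima on $Q$, and this bound is attained.*

(iii) *If a GHN has at least $(1-\frac1{6n})N$ stable states, then for some $\sigma\in Q$ we have $\sigma_i\sigma_jw_{ij}<0$ for all $i\neq j$. On the other hand, some GHN with $w_{12}=0$ has at least $(1-\frac2n)N$ stable states.*

Thus, for large $n$, neither asymmetry nor thresholds nor more general monotone neurons raise the limit by a single pattern. Both conditions in Definition 2 are needed. The network $g_i=x_i$ has $2^n$ stable states, and the network $g_i=\prod_{j\ne i}x_j$ has $2^{n-1}$.

## 3. Lemmas

The goal of this section is Lemma 7. It says that, after sign changes, a network with nearly $N$ stable states has few excitatory connections at every neuron.

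We write $\mathbb E$, $\Pr$ and $\|\cdot\|_2$ for the uniform measure on $Q$, and $\mathbb E_F$, $\Pr_F$ for the uniform measure on $F$. We put $p=|F|/2^n$. The function $\mathrm{sgn}$ is the usual sign, with $\mathrm{sgn}\,0=0$. The notation $A\lesssim B$ means $A\le CB$. All implied constants depend only on $K$, all $o(1)$ terms are uniform over networks and indices, and $n$ is large in terms of $K$.

Let $\rho_d$ be the largest atom of a sum of $d$ independent uniform signs, and let $a_d$ be the mean absolute value of that sum. Then $\rho_n=N/2^n$ and $a_0=0$. For $d\ge1$, Stirling's formula gives

$$\rho_d=\sqrt{\frac{2}{\pi d}}\,\big(1+O(1/d)\big),\qquad a_d=\sqrt{\frac{2d}{\pi}}\,\big(1+O(1/d)\big).\tag{2}$$

Such a sum lies in $[-t,t]$ with probability at most $(t+1)\rho_d$.

The operator $\partial_i$ is a contraction in $L^1$ and in $L^2$. If $h$ does not depend on $x_i$, $h'$ does not depend on $x_j$, and $i\ne j$, then for every $f$

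$$\mathbb E[x_ihf]=\mathbb E[h\,\partial_if],\qquad \mathbb E[x_ih\,x_jh']=\mathbb E[\partial_jh\,\partial_ih'].\tag{3}$$

*Switching* a network by $\sigma\in Q$ means replacing $g_i(x)$ by $\sigma_ig_i(\sigma_1x_1,\dots,\sigma_nx_n)$. This multiplies the stable states coordinatewise by $\sigma$ and replaces $s_{ij}$ by $\sigma_i\sigma_js_{ij}$.

The first lemma is a special case of [6, Proposition 1].

LEMMA 1. *Let $x,y\in F$ differ exactly on a set $\Delta$ of coordinates. For each $i\in\Delta$ there is $j\in\Delta\setminus\{i\}$ with $s_{ij}=x_ix_j$.*

*Proof.* Otherwise $s_{ij}=-x_ix_j$ for all $j\in\Delta\setminus\{i\}$. Move from $x$ to $y$ one coordinate at a time. Changing coordinate $j\neq i$ adds $-2x_j\partial_jg_i=2x_is_{ij}\partial_jg_i$ to $g_i$, and changing coordinate $i$ has no effect. Hence $x_ig_i(y)\ge x_ig_i(x)=1$, which contradicts $g_i(y)=y_i=-x_i$. □

We next consider a single neuron. Define

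$$\ell_i=\sum_{j\ne i}s_{ij}x_j,\qquad \ell_{ij}=\ell_i-s_{ij}x_j,\qquad u_i=g_i|\ell_i|,$$

$$I_i=\sum_{j\ne i}\mathbb E|\partial_jg_i|,\qquad D_i=a_{n-1}-I_i,\qquad J_i=\sum_{j\ne i}\mathbb E\big[|\partial_jg_i|\,\ell_{ij}^2\big].$$

Part (a) below is the standard extremal property of the majority function [12].

LEMMA 2. *For each $i$ the following hold.*

(a) *If $i\notin A$, then $\sum_{j\in A}\mathbb E|\partial_jg_i|\le a_{|A|}$. In particular, $D_i\ge0$.*

(b) $\mathbb E|g_i-\mathrm{sgn}\,\ell_i|\lesssim n^{-1/2}+n^{-1/4}D_i^{1/2}$.

(c) $J_i\le a_{n-1}+2nD_i$.

(d) *$|\partial_ju_i|\le\max\{1,|\partial_jg_i||\ell_{ij}|\}$ for $j\ne i$.*

*Proof.* (a) Since $|\partial_jg_i|=s_{ij}\partial_jg_i$, the sum equals $\mathbb E[g_i\sum_{j\in A}s_{ij}x_j]$, which is at most $a_{|A|}$.

(b) By the same identity, $I_i=\mathbb E[g_i\ell_i]$, so $D_i=\mathbb E\big[|\ell_i|\,|g_i-\mathrm{sgn}\,\ell_i|\big]$. For $t\ge1$ it follows that

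$$\mathbb E|g_i-\mathrm{sgn}\,\ell_i|\le2\Pr(|\ell_i|\le t)+D_i/t\lesssim t/\sqrt n+D_i/t .$$

Take $t=1+n^{1/4}D_i^{1/2}$.

(c) For any function $h$, Equation (3) and expansion of $\ell_{ij}^2$ give

$$\sum_{j\ne i}s_{ij}\mathbb E[\ell_{ij}^2\,\partial_jh]=\mathbb E\big[h\,(\ell_i^3-(2n-3)\ell_i)\big].$$

First take $h=\mathrm{sgn}\,\ell_i$. Then $s_{ij}\partial_jh$ is nonnegative and vanishes unless $|\ell_{ij}|\le1$. So the left side is at most $\sum_{j\neq i}s_{ij}\mathbb E\,\partial_jh=a_{n-1}$, and

$$\mathbb E|\ell_i|^3-(2n-3)a_{n-1}\le a_{n-1}.$$

Now take $h=g_i$. This gives $J_i\le\mathbb E|\ell_i|^3-(2n-3)I_i\le a_{n-1}+2nD_i$.

(d) Where $\partial_jg_i=0$, we have $|\partial_ju_i|=\big|\partial_j|\ell_i|\big|\le1$. Elsewhere,

$$|\partial_ju_i|=\tfrac12(|\ell_{ij}+1|+|\ell_{ij}-1|)=\max\{1,|\ell_{ij}|\}.\qquad\square$$

As in [11], we combine the neurons into one function. Put

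$$S=\sum_ix_ig_i,\qquad R=S-n\mathbf 1_F.$$

Then $\mathbb ES=0$, and $R$ vanishes on $F$. If $h$ does not depend on $x_i$, Equation (3) gives

$$\mathbb E[x_ihS]=\mathbb E[hg_i]+\sum_{j\ne i}\mathbb E[\partial_jh\,\partial_ig_j].\tag{4}$$

We also set

$$Y_i=a_{n-1}-\sum_{j\ne i}\mathbb E[\partial_jg_i\,\partial_ig_j],\qquad \bar Y=\frac1n\sum_iY_i,\qquad B_i=\{j\ne i:s_{ij}\ne s_{ji}\}.$$

LEMMA 3. *Every unate network satisfies $Y_i\ge D_i$ and $|B_i|\lesssim\sqrt n\,(1+Y_i)$, together with*

$$np+\mathbb E[g_i\,\partial_iR]+Y_i=1+a_{n-1},\tag{5}$$

$$n^2p+\mathbb ER^2+n\bar Y=n+na_{n-1}.\tag{6}$$

*In particular, $p\le(1+O(n^{-1/2}))\rho_n$.*

*Proof.* The product $\partial_jg_i\,\partial_ig_j$ is at most $|\partial_jg_i|$, so $Y_i\ge D_i$. For $j\in B_i$ the product is nonpositive. Lemma 2(a) and Equation (2) therefore give

$$Y_i\ge a_{n-1}-a_{n-1-|B_i|}\ge\frac{|B_i|}{\sqrt{2\pi n}}-O(1).$$

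Equation (5) is (4) with $h=g_i$, because $x_ig_i=1$ on $F$. Summing (4) with $h=g_i$ over $i$ gives $\mathbb ES^2=n+na_{n-1}-n\bar Y$. Since $\mathbb ES^2=n^2p+\mathbb ER^2$, this is (6). The last claim follows from (6) and (2). □

For the rest of this section we assume the hypothesis of Theorem 2:

$$p\ge(1-K/n)\rho_n.\tag{7}$$

Then $np$ has order $\sqrt n$, and $a_{n-1}-np\le O(n^{-1/2})$. Equations (5) and (6) yield

$$Y_i\le\|\partial_iR\|_2+O(1),\qquad \mathbb ER^2+n\bar Y\le n+O(\sqrt n).\tag{8}$$

LEMMA 4. *Assume (7).*

(a) *For $i\ne j$, each of the four values of $(x_i,x_j)$ has $\Pr_F$-probability at least $\frac14-o(1)$.*

(b) *For $\alpha,\beta\in Q$, let $d$ be the smaller of the Hamming distances from $\alpha$ to $\beta$ and to $-\beta$. Then*

$$\sqrt d\lesssim1+\mathbb E_F|\alpha\cdot x|+\mathbb E_F|\beta\cdot x|.$$

*Proof.* Fix the values $z$ of the coordinates in a set $A$ with $|A|\le n/2$. The other neurons form a unate network, and each $x\in F$ with $x_A=z$ restricts to a stable state of it. Lemma 3 for this smaller network, together with (7), gives

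$$\Pr\nolimits_F(x_A=z)\le(1+o(1))\sqrt{\frac n{n-|A|}}\;2^{-|A|}\le2\cdot2^{-|A|}.\tag{9}$$

When $|A|=2$, each of the four values has probability at most $\frac14+o(1)$. This proves (a).

For (b), we may assume that $d\geq1$ and, after replacing $\beta$ by $-\beta$ if necessary, that $A=\{j:\alpha_j\ne\beta_j\}$ has size $d\le n/2$. Put

$$V=\sum_{j\in A}\alpha_jx_j=\tfrac12(\alpha\cdot x-\beta\cdot x),\qquad t=2\,\mathbb E_F|V|.$$

Markov's inequality and (9) give $\frac12\le\Pr_F(|V|\le t)\le2(t+1)\rho_d$. Hence $\sqrt d\lesssim t+1$. □

We now show that $F$ lies close to most of the hyperplanes $\ell_i=0$. Define

$$t_i=\mathbb E_F|\ell_i|,\qquad I_i^*=\sum_{j\ne i}\mathbb E|\partial_ig_j|,\qquad \xi=n^{-1/2}+n^{-1/4}\bar Y^{1/2}.$$

These numbers, as well as $Y_i$ and $B_i$, are unchanged by switching.

LEMMA 5. *Assume (7). For every $i$,*

$$np\,t_i\le O\big(\sqrt n+n^{3/4}Y_i^{1/2}\big)+I_i^*-\mathbb E[x_iu_iR].\tag{10}$$

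*Moreover, $\frac1n\sum_it_i\lesssim\sqrt n\,\xi$.*

*Proof.* Apply (4) with $h=u_i$. On $F$ we have $x_iu_i=|\ell_i|$. By Lemma 2(d) and the Cauchy–Schwarz inequality,

$$\begin{aligned}
np\,t_i+\mathbb E[x_iu_iR]&=a_{n-1}+\sum_{j\ne i}\mathbb E[\partial_ju_i\,\partial_ig_j]\\
&\le a_{n-1}+I_i^*+\sum_{j\ne i}\mathbb E\big[|\partial_jg_i||\ell_{ij}|\big]\\
&\le a_{n-1}+I_i^*+\sqrt{I_iJ_i}.
\end{aligned}$$

Since $I_i\lesssim\sqrt n$ and $J_i\lesssim\sqrt n+nY_i$, this proves (10).

Let $U=\sum_ix_iu_i$. We use (3), the inequality $2ab\le a^2+b^2$, Lemma 2(c, d) and (8) to obtain

$$\mathbb EU^2\le\sum_i\mathbb Eu_i^2+\sum_{i\ne j}\mathbb E(\partial_ju_i)^2\le2n^2+\sum_iJ_i\lesssim n^2 .$$

Thus $|\mathbb E[UR]|\lesssim n^{3/2}$ by (8). Also $\sum_iI_i^*=\sum_jI_j\lesssim n^{3/2}$. Summing (10) over $i$ and using concavity of the square root, we get

$$np\sum_it_i\lesssim n^{3/2}+n^{7/4}\bar Y^{1/2}=n^2\xi.$$

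Division by $n^2p$ gives the second claim. □

Choose $i_0$ with $t_{i_0}$ minimal, and switch the network so that $s_{i_0j}=-1$ for all $j\ne i_0$. Put $\ell=x_1+\dots+x_n$. Since $\ell=x_{i_0}-\ell_{i_0}$,

$$\mathbb E_F|\ell|\le1+t_{i_0}\lesssim\sqrt n\,\xi.\tag{11}$$

Let $\varepsilon_i$ be a most frequent sign in row $i$ of the sign matrix, and let $d_i$ be the number of $j\ne i$ with $s_{ij}\ne\varepsilon_i$. Apply Lemma 4(b) to row $i$, completed by a diagonal entry $1$, and to the all-ones vector. As $t_{i_0}\le t_i$, this gives

$$\sqrt{d_i}\lesssim1+t_i.\tag{12}$$

So far, (8) gives only $\xi\lesssim n^{-1/4}$. The next lemma improves this estimate and identifies $R$.

LEMMA 6. *Assume (7). After the above switching,*

$$\|R+|\ell|\|_2\lesssim n^{1/4},\qquad \sum_i\mathbb E|g_i+\mathrm{sgn}(\ell-x_i)|\lesssim\sqrt n,\qquad\sum_i\sqrt{d_i}\lesssim n.$$

*Moreover, $\varepsilon_i=-1$ for all but $O(\sqrt n)$ indices $i$.*

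*Proof.* By (12) and Lemma 5,

$$\sum_i\frac{d_i}n\le\sum_i\sqrt{\frac{d_i}n}\lesssim n\xi.\tag{13}$$

By Lemma 3 and (8), $\sum_i|B_i|\lesssim n^{3/2}\le n^2\xi$. If $\varepsilon_i\ne\varepsilon_j$, then $s_{ij}\ne\varepsilon_i$, or $s_{ji}\ne\varepsilon_j$, or $j\in B_i$. So there are only $O(n^2\xi)$ such pairs. Consequently, a most frequent value $\varepsilon$ among $\varepsilon_1,\dots,\varepsilon_n$ is taken by all but $O(n\xi)$ of them.

Write $\ell-x_i=V+V'$, where $V'$ is the sum of the $d_i$ variables $x_j$ with $s_{ij}\ne\varepsilon_i$. Then $\varepsilon_i\ell_i=V-V'$. The signs of $V+V'$ and $V-V'$ can differ only if $|V|\le|V'|$. The sum $V$ is independent of $V'$ and has at least $(n-1)/2$ terms, so this event has probability $O((1+\sqrt{d_i})/\sqrt n)$. Combining this with Lemma 2(b), Equation (13) and the choice of $\varepsilon$, we find

$$\sum_i\mathbb E|g_i-\varepsilon\,\mathrm{sgn}(\ell-x_i)|\lesssim n\xi.\tag{14}$$

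Since $\partial_i|\ell|=\mathrm{sgn}(\ell-x_i)$, Equations (3) and (14) give

$$\mathbb E[S|\ell|]=\sum_i\mathbb E[g_i\,\mathrm{sgn}(\ell-x_i)]=\varepsilon n+O(n\xi).$$

By (11), $n\,\mathbb E[\mathbf 1_F|\ell|]\lesssim n\xi$. Hence $\mathbb E[R|\ell|]=\varepsilon n+O(n\xi)$. Now $\mathbb E\ell^2=n$, so (8) implies

$$\mathbb E(R-\varepsilon|\ell|)^2+n\bar Y=\mathbb ER^2+n\bar Y-n+O(n\xi)\lesssim n\xi.\tag{15}$$

In particular, $\bar Y\lesssim n^{-1/2}+n^{-1/4}\bar Y^{1/2}$. This forces $\bar Y\lesssim n^{-1/2}$, and hence $\xi\lesssim n^{-1/2}$.

Equation (15) now gives $\|R-\varepsilon|\ell|\|_2\lesssim n^{1/4}$. As $\mathbb ER=-np<0$ and $\mathbb E|\ell|$ has order $\sqrt n$, we must have $\varepsilon=-1$. The other claims follow by putting $\xi\lesssim n^{-1/2}$ in the estimates above. □

We can now pass from most neurons to every neuron.

LEMMA 7. *Assume (7). After a suitable switching, the sign matrix has the following properties.*

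(a) *Every row and every column has $O(n^{3/4})$ positive entries.*

(b) *There is a set $L$ of at least $0.9n$ rows, each of which has $O(1)$ positive entries.*

*Proof.* Begin with the switching of Lemma 6, and fix any $i$. We have

$$\|\partial_iR\|_2\le\|R+|\ell|\|_2+1\lesssim n^{1/4}.$$

By (8) and Lemma 3, it follows that $Y_i\lesssim n^{1/4}$ and $|B_i|\lesssim n^{3/4}$. Also,

$$|\mathbb E[x_iu_iR]|=|\mathbb E[u_i\,\partial_iR]|\le\|\ell_i\|_2\|\partial_iR\|_2\lesssim n^{3/4}.$$

For $j\neq i$, the function $\partial_i\,\mathrm{sgn}(\ell-x_j)$ is bounded by $1$ and vanishes unless $|\ell-x_i-x_j|\le1$. Lemma 6 therefore gives

$$I_i^*\le\sum_{j\ne i}\Big(\mathbb E|g_j+\mathrm{sgn}(\ell-x_j)|+O(n^{-1/2})\Big)\lesssim\sqrt n.$$

Substituting these bounds in (10) gives $np\,t_i\lesssim n^{7/8}$. Thus $t_i\lesssim n^{3/8}$, and (12) gives $d_i\lesssim n^{3/4}$.

Let $T=\{i:\varepsilon_i=1\}$. By Lemma 6 and Markov's inequality, there is a constant $C_1$ such that $L=\{i\notin T:d_i\le C_1\}$ has at least $0.9n$ elements. If $v\in T$, then $s_{iv}=1$ for all but $d_v+|B_v|\lesssim n^{3/4}$ indices $i\ne v$, and hence for at least $0.8n$ indices $i\in L$. The rows in $L$ have at most $C_1n$ positive entries in total. Therefore $|T|=O(1)$.

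Finally, switch by $\sigma_i=-\varepsilon_i$. For $j\notin T$, the new entry in position $(i,j)$ is $-\varepsilon_is_{ij}$, which is positive only when $s_{ij}\ne\varepsilon_i$. So the new row $i$ has at most $d_i+|T|$ positive entries. Column $i$ differs from row $i$ in $|B_i|$ places. This proves (a) and (b). □

## 4. The Proof of the Main Theorem

From now on we identify a state $x$ with the set $\{i:x_i=1\}$ and write $|x|$ for its size. Sperner's theorem [7] states that a family of subsets of $\{1,\dots,n\}$, none of which contains another, has at most $N$ members. Equality holds only for the family of all sets of size $\lfloor n/2\rfloor$ and the family of all sets of size $\lceil n/2\rceil$.

We need a version of Lubell's chain argument [13] that allows some containments and gains from the boundary of the family. The idea of sharpening Lubell's inequality by a boundary term also underlies the identity of Ahlswede and Zhang [14].

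Let $\mathcal G$ be a family of nonempty proper subsets. For $x\in\mathcal G$, let $b(x)$ be the proportion of pairs $(k,i)$ with $k\in x$, $i\notin x$ for which the set $x-k+i$ is not in $\mathcal G$. Put

$$\gamma(x)=\sum_{r=1}^{n-|x|}\frac{\#\{y\in\mathcal G:\ y\supset x,\ |y|=|x|+r\}}{\binom{n-|x|}{r}}.$$

LEMMA 8. *Every such family satisfies*

$$\sum_{x\in\mathcal G}\frac{1+\frac12b(x)-4\gamma(x)}{\binom n{|x|}}\le1.\tag{16}$$

*Proof.* Take a uniformly random permutation $\pi$. For $1\le k\le n-1$, consider the sets

$$C_k=\{\pi_1,\dots,\pi_k\},\qquad C_k'=\{\pi_1,\dots,\pi_{k-1},\pi_{k+1}\}.$$

Call one of them *marked* if it belongs to $\mathcal G$. Give a marked $C_k$ weight $1$. Give a marked $C'_k$ weight $\frac12$ if $C_k$ is unmarked. All other weights are zero. Given $C'_k=x$, the set $C_k$ is obtained from $x$ by a uniformly random exchange. So the expected total weight is

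$$\sum_{x\in\mathcal G}\Big(1+\tfrac12b(x)\Big)\Big/\binom n{|x|}.$$

Among the sets considered, the only incomparable pairs are $\{C_k,C_k'\}$ and $\{C_k',C_{k+1}'\}$. The maximal marked sets are pairwise incomparable. There are thus at most two of them, and their total weight is at most $1$.

Now condition on $C_k=x$, or on $C_k'=x$. For each $r\ge1$, each of $C_{k+r}$ and $C'_{k+r}$ is either a uniformly random superset of $x$ of size $k+r$, or is never a superset of $x$. Hence $x$ has a marked proper superset with conditional probability at most $2\gamma(x)$. The expected weight of the nonmaximal marked sets is therefore at most $\sum_{x\in\mathcal G}4\gamma(x)/\binom n{|x|}$, and (16) follows. □

*Proof of Theorem 2.* Switch the network as in Lemma 7, and put $\Gamma(i)=\{j\ne i:s_{ij}=1\}$. Let $H$ be the graph in which $i$ and $j$ are adjacent if $s_{ij}=1$ or $s_{ji}=1$. Fix a maximum matching of $H$, and let $\nu$ be its size. The set $Z$ of its $2\nu$ endpoints meets every edge of $H$. It therefore suffices to show that $\nu\le5K$, and we may assume that $\nu\ge1$. By Lemma 7(a), $H$ has $O(\nu n^{3/4})$ edges.

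We apply Lemma 8 to

$$\mathcal G=\Big\{x\in F:\ \big||x|-\tfrac n2\big|\le\tfrac12n^{3/5}\Big\}.$$

By Hoeffding's inequality, $|F\setminus\mathcal G|\le n^{-3}N$. For $x\in\mathcal G$, let $M$ denote the complement of $x$, so that $|M|=(\frac12+o(1))n$.

*Step 1: a lower bound for $b$.* Suppose that a matching edge $\{i,j\}$ lies in $M$, and let $k\in x$. The states $x-k+i$ and $x-k+j$ differ exactly on $\{i,j\}$, and in each of them these two coordinates have opposite signs. If both were stable, Lemma 1 would give $s_{ij}=s_{ji}=-1$, contrary to the definition of $H$. So at least one of them is outside $\mathcal G$.

It follows that $b(x)\ge\mu(x)/|M|$, where $\mu(x)$ is the number of matching edges contained in $M$. By Lemma 4(a), $\sum_{x\in\mathcal G}\mu(x)\ge(\frac14-o(1))\nu N$. Hence

$$\frac12\sum_{x\in\mathcal G}b(x)\ge\Big(\frac14-o(1)\Big)\frac{\nu N}n.\tag{17}$$

*Step 2: an upper bound for $\gamma$.* We claim that

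$$\gamma(x)\lesssim\nu n^{-11/10}\qquad\text{for all }x\in\mathcal G.\tag{18}$$

Call a nonempty set $\Delta\subseteq M$ *supported* if $\Gamma(i)\cap\Delta\ne\emptyset$ for every $i\in\Delta$. If $x\cup\Delta\in\mathcal G$, then $|\Delta|\le n^{3/5}$, and $\Delta$ is supported by Lemma 1. Thus $\gamma(x)\le\sum_{r\le n^{3/5}}\tau_r$, where $\tau_r$ is the probability that a uniformly random $r$-subset $\Delta$ of $M$ is supported.

Put $q=\lceil n^{1/20}\rceil$. A supported set contains an edge of $H$, and a given pair lies in $\Delta$ with probability at most $(r/|M|)^2$. Therefore

$$\sum_{r\le q}\tau_r\lesssim\nu n^{3/4}\,\frac{q^3}{n^2}\lesssim\nu n^{-11/10}.\tag{19}$$

Now let $q<r\le n^{3/5}$, and generate $\Delta$ as a random sequence $v_1,\dots,v_r$ without repetitions. Write $\Gamma[v]=\Gamma(v)\cup\{v\}$. Scan $v_1,\dots,v_q$ in order. Select an entry $v$ if $v\in L$ and $\Gamma[v]$ is disjoint from $\Gamma[v']$ for every previously selected $v'$. Stop once $12$ entries have been selected.

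By Lemma 7(b), the union of the sets $\Gamma[v']$ already selected has size $O(1)$. By Lemma 7(a), it meets $\Gamma[v]$ for only $O(n^{3/4})$ values of $v$. Also $|M\setminus L|\le0.1n$. So, until we stop, each entry is selected with conditional probability at least $\frac12$. The probability of selecting fewer than $12$ entries is at most

$$2^{-q}\sum_{k<12}\binom qk\le n^{-4}.$$

If $12$ entries are selected and $\Delta$ is supported, then there are $12$ positions among the first $q$ with two properties:

1. their entries $v$ belong to $L$ and have pairwise disjoint sets $\Gamma[v]$;
2. each of the corresponding sets $\Gamma(v)$ meets $\Delta$.

Fix the positions, in one of at most $q^{12}$ ways, and condition only on their entries, assuming property 1. There are $O(1)$ ways to pick one element from each of the $12$ sets $\Gamma(v)$. The picked elements are distinct from each other and from the $12$ entries. They all lie in $\Delta$ with conditional probability at most $(r/|M|)^{12}$. Consequently,

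$$\tau_r\lesssim n^{-4}+(qr/n)^{12}\lesssim n^{-4}+n^{-21/5}.$$

These terms sum to $O(n^{-3})$. Together with (19), this proves (18).

*Step 3: comparison.* Since $\nu\le n$, Equation (18) shows that every numerator in (16) is positive. We may therefore replace each denominator by $N$. Lemma 3 gives $|\mathcal G|\le2N$. Using (17) and (18), we obtain

$$N\ge|F|-n^{-3}N+\Big(\frac14-o(1)\Big)\frac{\nu N}n-O(\nu n^{-11/10})N\ge|F|+\frac{\nu N}{5n}.$$

As $|F|\ge(1-K/n)N$, it follows that $\nu\le5K$. □

*Proof of Theorem 1.* Suppose that $|F|\ge N$. By Theorem 2 with $K=0$, we can switch the network so that all $s_{ij}=-1$. If two stable states then satisfied $x\subsetneq y$, Lemma 1 would produce a positive sign. Sperner's theorem now shows that $|F|=N$ and that the switched set consists of all sets of one middle size. Undoing the switching, we see that $F$ is a middle layer.

Conversely, given $\sigma$, take $w_{ij}=-\sigma_i\sigma_j$ for $i\ne j$ and $\theta_i=-c\sigma_i$. For $x\in\Lambda_\sigma$,

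$$\sum_jw_{ij}x_j=x_i-c\sigma_i.\tag{20}$$

So every element of $\Lambda_\sigma$ is stable, and by the upper bound there are no other stable states. □

*Proof of Corollary 1.* (i) Subsets of storable sets are storable. By Theorem 1, it remains to decide which middle layers are storable with zero thresholds.

For even $n$, all of them are, by (20). The average of $x_ix_j$ over $\Lambda_\sigma$ is $-\sigma_i\sigma_j/(n-1)$ for $i\neq j$. Hence $\Lambda_\sigma$ determines $\sigma$ exactly up to a global sign, and there are $2^{n-1}$ layers.

For odd $n$, the layer with $\sigma=(1,\dots,1)$ is storable by (20), because $\mathrm{Sgn}(x_i-1)=x_i$. Suppose instead that some $\sigma_i=-1$. Take $x\in\Lambda_\sigma$ with $x_i=-1$, so that $\sum_{j\ne i}\sigma_jx_j=0$. Negating all coordinates except the $i$th gives another element of $\Lambda_\sigma$. With zero thresholds, the inputs to neuron $i$ at these two states are opposite numbers, so they cannot both be negative. Thus this layer is not storable.

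(ii) If $f$ has degree at most two, then $\partial_if$ is an affine function of the other coordinates. At a strict local minimum, $x_i\partial_if(x)<0$ for all $i$. Hence $x$ is a stable state of the GHN $g_i=\mathrm{Sgn}(-\partial_if)$, and Theorem 1 applies. The function $(x_1+\dots+x_n-c)^2$ attains the bound.

(iii) By Theorem 2 with $K=\frac16$, every sign matrix of the network has the form $(-\sigma_i\sigma_j)$ and is therefore symmetric. If an off-diagonal weight $w_{ij}$ were zero, we could choose $s_{ij}=-s_{ji}$, a contradiction. Taking $s_{ij}=\mathrm{sgn}\,w_{ij}$ gives the first claim.

For the second claim, let $\alpha=(2,1,\dots,1)$. Take $\theta_i=c-1$, and take $w_{ij}=-\alpha_j$ for $i\ne j$, except that $w_{12}=0$. On the set $\{x:\alpha\cdot x=1-c\}$, the argument of $\mathrm{Sgn}$ in (1) is $2x_1+x_2$ for $i=1$ and $x_i$ for $i\ge2$. So every state in this set is stable. Its size is

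$$2\binom{n-1}{(n-3)/2}=\frac{n-1}nN\quad(n\text{ odd}),\qquad\binom{n-1}{n/2-1}+\binom{n-1}{n/2+1}=\frac n{n+2}N\quad(n\text{ even}).$$

Both numbers are at least $(1-2/n)N$. □

## 5. Conclusion

For all sufficiently large $n$, no choice of patterns or learning scheme lets a GHN store more than $\binom{n}{\lfloor n/2\rfloor}$ patterns, and only middle layers reach this number. Symmetric networks already attain it, and removing a single connection lowers the maximum by a fraction of order $1/n$. We have not computed how large $n$ must be. For the remaining finitely many $n$, neither Theorem 1 nor Holzman's conjecture is settled here.

## References

[1] Hopfield, J. J.: Neural networks and physical systems with emergent collective computational abilities, *Proc. Nat. Acad. Sci. USA*, **79** (1982), 2554–2558.

[2] Ma, J.: The stability of the generalized Hopfield networks in randomly asynchronous mode, *Neural Networks*, **10** (1997), 1109–1116.

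[3] Wu, J., Ma, J. and Cheng, Q.: Further results on the asymptotic memory capacity of the generalized Hopfield network, *Neural Processing Letters*, **20** (2004), 23–38.

[4] Cover, T.: Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Trans. Electron. Comput.*, **EC-14** (1965), 326–334.

[5] Gardner, E.: The space of interactions in neural network models, *J. Phys. A*, **21** (1988), 257–270.

[6] Gadouleau, M., Richard, A. and Riis, S.: Fixed points of Boolean networks, guessing graphs, and coding theory, *SIAM J. Discrete Math.*, **29** (2015); arXiv:1409.6144.

[7] Sperner, E.: Ein Satz über Untermengen einer endlichen Menge, *Math. Z.*, **27** (1928), 544–548.

[8] Aracena, J., Richard, A. and Salinas, L.: Number of fixed points and disjoint cycles in monotone Boolean networks, *SIAM J. Discrete Math.*, **31** (2017); arXiv:1602.03109.

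[9] O'Donnell, R.: Open problems in analysis of Boolean functions, arXiv:1204.6447, 2012.

[10] OpenAI: Average sensitivity of polynomial threshold functions, preprint, github.com/openai/math, 2026.

[11] Diakonikolas, I., Harsha, P., Klivans, A., Meka, R., Raghavendra, P., Servedio, R. and Tan, L.-Y.: Bounding the average sensitivity and noise sensitivity of polynomial threshold functions, *Proc. 42nd ACM Symposium on Theory of Computing*, 2010, pp. 533–542.

[12] O'Donnell, R.: *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[13] Lubell, D.: A short proof of Sperner's lemma, *J. Combin. Theory*, **1** (1966), 299.

[14] Ahlswede, R. and Zhang, Z.: An identity in combinatorial extremal theory, *Adv. Math.*, **80** (1990), 137–151.
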